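\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dn}[1]{\|#1\|_{(i)\star}}

\title{Moving Averages Commute:\\ A Short Proof that Variance Reduction Speeds Up Muon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qian, Rammal, Kovalev and Richt\'arik showed that three variance-reduced versions of Gluon, a layer-wise optimizer that includes Muon and Scion, converge at the rate $\cO(K^{-1/3})$ on non-convex problems. Two of these methods place one momentum on top of another, and their analysis requires a long computation with correlated errors. We give one short proof for all three methods that avoids this computation. The two momenta act on the noise as moving averages, and moving averages commute. We may therefore apply the slower one first, while the noise is still uncorrelated, and discard the other because it is non-expansive. The result is a single bound, under the original assumptions, that implies the three original theorems with their constants, after two necessary small corrections to their statements. The same tools give short proofs for decreasing step sizes and for star-convex objectives.
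\end{abstract}

\section{INTRODUCTION}

Muon \citep{jordan} and Scion \citep{pethick} train a neural network by moving each layer to the point of a norm ball that minimizes a linear model built from the momentum. Gluon \citep{riabinin} treats such linear minimization oracle (LMO) methods under a layer-wise smoothness condition. With ordinary momentum, the guarantee on the gradient norm after $K$ iterations is of order $K^{-1/4}$. The main result of \citet{qian}, stated in their Theorems 2, 4 and 5, is that each of three ways of adding the momentum variance reduction (MVR) of \citet{storm} improves this to $K^{-1/3}$. The purpose of this paper is to prove that result more simply.

The problem under study is
\begin{equation}
\min_{X\in\cS}\left\{f(X):=\E_{\xi\sim\cD}[f_\xi(X)]\right\},
\end{equation}
where $\cS=\cS_1\times\dots\times\cS_p$ is a product of finite-dimensional inner product spaces, one per layer, and $f$ and $f_\xi$ are continuously differentiable. The starting point $X^0$ is fixed, and $\Delta^0:=f(X^0)-\inf f$ is finite.

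\paragraph{Related Work}
The usual analysis of normalized methods combines a descent inequality with a bound on the error of the momentum. It appears in \citet{cm} for the Euclidean norm, in \citet{kovalev} and \citet{pethick} for general norms, and in \citet{riabinin} for layers. We keep this outline. For a single MVR buffer, the error obeys the recursion of \citet{storm}, which is driven by martingale differences. That case is well understood: see \citet{liu} for normalized steps, and \citet{sfyraki}, \citet{chang}, \citet{huang} and \citet{khirirat} for LMO steps. More recently, \citet{jiang} simplified the analysis of unnormalized MVR, and \citet{jang} unified LMO methods whose direction mixes one buffer with fresh gradients. Gluon-MVR-1 has one buffer, and for that method alone our proof is a condensed form of the standard argument.

The difficulty lies in Gluon-MVR-2 and Gluon-MVR-3, where a second buffer averages the first, so that its inputs are correlated across time. The only earlier proof we know for these methods is that of \citet{qian}. It computes the covariance of every pair of inputs, estimates two double sums (their Lemmas 5 and 6), and splits into two cases according to which buffer is slower. Our contribution is to replace all of this by exchanging the two averages. Viewing momentum as a linear filter is not new; see, for instance, \citet{li} and \citet{graldi}. The facts about filters that we use are elementary instances of the commutativity of convolution and of Young's convolution inequality.

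\paragraph{Contributions}\mbox{}\\
i) We prove one bound (Theorem \ref{th:main}) for Gluon-MVR-1, 2 and 3. The proof is self-contained and occupies Appendices \ref{app:lemmas} and \ref{app:main}. It needs no covariances between different times, no geometric series and no case distinctions.\\
ii) We check term by term that this bound implies Theorems 2, 4 and 5 of \citet{qian} (Corollary \ref{co:source}). In doing so we restore a misprinted factor, and we repair one coefficient that is too small when the momentum factor is close to zero.\\
iii) We obtain their results for decreasing step sizes and for star-convex objectives from the same lemmas, with the same or smaller constants (Theorems \ref{th:ds} and \ref{th:star}).

\section{GLUON-MVR-1, 2 AND 3}

Each $\cS_i$ carries its Euclidean norm $\|\cdot\|_2$ and a further norm $\|\cdot\|_{(i)}$ with dual $\dn{\cdot}$. The following conditions are Assumptions 5--8 of \citet{qian}. Each is required for all layers $i$ and all $X,Y\in\cS$, with non-negative constants.

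\begin{assumption}[Layer-wise $(L^0,L^1)$-smoothness]\label{as:smooth}
\[\dn{\nabla_if(X)-\nabla_if(Y)}\le\left(L_i^0+L_i^1\dn{\nabla_if(X)}\right)\|X_i-Y_i\|_{(i)}.\]
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
$\E_\xi[\nabla f_\xi(X)]=\nabla f(X)$ and $\E_\xi\|\nabla_if_\xi(X)-\nabla_if(X)\|_2^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Norm comparison]\label{as:rho}
$\dn{X_i}\le\rho\|X_i\|_2$.
\end{assumption}

\begin{assumption}[Hessian variance]\label{as:hv}
\[\E_\xi\|\nabla_if_\xi(X)-\nabla_if_\xi(Y)-\nabla_if(X)+\nabla_if(Y)\|_2^2\le\delta_i^2\|X_i-Y_i\|_{(i)}^2.\]
\end{assumption}

Algorithm \ref{alg} contains all three methods. The choice $c=q=1$ is Gluon-MVR-1, the choice $c=0$ is Gluon-MVR-2, and the choice $c=1$ is Gluon-MVR-3. Gluon itself is $c=0$, $q=1$. Ties in the LMO are broken by any measurable rule.

\begin{algorithm}[ht]
\caption{The Gluon-MVR methods in a common form}\label{alg}
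\begin{algorithmic}[1]
\State \textbf{Input:} $X^0$, weights $\alpha,q\in(0,1]$, $\beta:=1-\alpha$, switch $c\in\{0,1\}$, step size $\eta>0$, scales $t_i>0$
\For{$k=0,\dots,K-1$}
\State Draw $\xi^k\sim\cD$ independently of the past
\State If $k=0$, set $g^0=M^0=\nabla f_{\xi^0}(X^0)$. Otherwise set
\begin{align*}
g^k&=\nabla f_{\xi^k}(X^k)+(1-q)\big(g^{k-1}-\nabla f_{\xi^k}(X^{k-1})\big),\\
M^k&=\beta M^{k-1}+\alpha g^k+c\beta\big(\nabla f_{\xi^k}(X^k)-\nabla f_{\xi^k}(X^{k-1})\big)
\end{align*}
\State For each $i$, pick $d_i^k\in\arg\min\{\langle M_i^k,d\rangle:\|d\|_{(i)}\le t_i\eta\}$
\State $X^{k+1}=X^k+d^k$
\EndFor
\end{algorithmic}
\end{algorithm}

Stationarity is measured by $G^k:=\sum_it_i\E\dn{\nabla_if(X^k)}$. We bound the mean $\bar G:=\frac1K\sum_{k=0}^{K-1}G^k$, and hence also $\min_{k<K}G^k$. Throughout, we write $\tau_a:=(1-a)/a$ and
\[
C_\sigma:=\rho\sigma\sum_{i}t_i,\qquad C_\delta:=\rho\sum_i\delta_it_i^2,\qquad C_0:=\sum_iL_i^0t_i^2,\qquad C_1:=\max_iL_i^1t_i.
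\]

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:smooth}--\ref{as:hv}, put $m:=\min\{\alpha,q\}$ and $\lambda:=\frac12+2(1-c)\tau_\alpha$. For every $K\ge1$, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main}
(1-\lambda C_1\eta)\,\bar G\le\frac{\Delta^0}{\eta K}+2C_\sigma\left(\frac{\tau_\alpha+\tau_q}{K}+\sqrt m\right)+2C_\delta\eta\left(\tau_q\sqrt m+c\,\tau_\alpha\sqrt\alpha\right)+\lambda C_0\eta .
\end{equation}
\end{theorem}

\subsection{Recovering the Original Bounds}

To state the bounds of \citet{qian}, define
\begin{align*}
B_1&:=\frac{\Delta^0}{\eta K}+\frac{2C_\sigma}{\alpha K}+2\sqrt\alpha\,C_\sigma+\frac{2C_\delta\eta}{\sqrt\alpha}+\frac{C_0\eta}2,\\
B_2&:=\frac{\Delta^0}{\eta K}+\frac{\Gamma C_\sigma}{K}+4\kappa\,(C_\sigma+\tau_qC_\delta\eta)+\frac{2C_0\eta}{\alpha}+\frac{C_0\eta}2,\\
B_3&:=\frac{\Delta^0}{\eta K}+\frac{\Gamma C_\sigma}{K}+4\kappa\,(C_\sigma+\tau_qC_\delta\eta)+\frac{2C_\delta\eta}{\sqrt\alpha}+\frac{C_0\eta}2.
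\end{align*}
In $B_2$ and $B_3$ we take $\beta\in(0,1)$, as they do, and set $v:=(1-q)/\beta$,
\[
\kappa:=\sqrt{\frac{q\alpha}{(2-\alpha)(\alpha+\beta q)}},\qquad
\Gamma:=\begin{cases}\dfrac8\alpha,&q\ge\alpha,\\[2ex] \dfrac2\alpha+\dfrac1q\max\left\{2,\ \dfrac{4\sqrt{2\alpha}}{\sqrt{v+\alpha-1}}\right\},&q<\alpha.\end{cases}
\]

\begin{corollary}[\citealp{qian}, Theorems 2, 4 and 5]\label{co:source}
Under Assumptions \ref{as:smooth}--\ref{as:hv}, run Gluon-MVR-$j$ with $j\in\{1,2,3\}$.

1. If all $L_i^1$ vanish, then $\min_{k<K}G^k\le B_j$.

2. In general, $\min_{k<K}G^k\le2B_j$, provided that $C_1\eta\le1$ for $j=1,3$ and $C_1\eta\le\alpha/5$ for $j=2$.
\end{corollary}

Corollary \ref{co:source} differs from the printed statements in two places. First, their Theorem 5 omits the factor $\rho$ from the term $2C_\delta\eta/\sqrt\alpha$. This is a misprint, as the factor is present in their proof.

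Second, for $q<\alpha$ they have only the second entry of the maximum in $\Gamma$. That entry is the larger one whenever $\beta\ge1/7$, so nothing changes in this range. For $\beta$ close to zero the printed bounds are false, as Appendix \ref{app:example} shows. The cause is a power $v^k$ that turns into $v^{k+1}$ in the proof of their Lemma 6. Undoing this replaces $v+\alpha-1$ by $\beta(v+\alpha-1)$, and Corollary \ref{co:source} implies the resulting bounds for every $\beta$. Neither correction affects the convergence rates.

\subsection{Choices of Parameters}

One rule covers the three methods: give the slower average the weight $K^{-2/3}$.

\begin{corollary}\label{co:rate}
In Theorem \ref{th:main}, take $m=K^{-2/3}$ and $\eta=\min\{K^{-2/3},1/(2\lambda C_1)\}$, with $1/0=\infty$. If $c=0$, require also $\alpha\ge K^{-1/3}$. Then $\lambda\le2K^{1/3}$ and
\[
\bar G\le\frac{2\Delta^0+12C_\sigma+8C_\delta+4C_0}{K^{1/3}}+\frac{4\lambda C_1\Delta^0}{K}=\cO\left(\frac1{K^{1/3}}\right).
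\]
\end{corollary}

\section{GLUON-MVR-1 WITH DECREASING STEP SIZE}

When $K$ is not known in advance, the parameters can decay with $k$. The original analysis of this case estimates sums of products with the help of a lemma of \citet{hubler}. Here the induction that handles constant weights applies unchanged.

\begin{theorem}\label{th:ds}
Under Assumptions \ref{as:smooth}--\ref{as:hv}, run Algorithm \ref{alg} with $c=q=1$, using $\alpha=\eta=(k+1)^{-2/3}$ in iteration $k$. Put $R:=\Delta^0+2(C_\sigma+C_\delta)(1+\ln K)+2C_0$.

1. If $C_1=0$, then $\min_{k<K}G^k\le R/K^{1/3}$.

2. If $C_1\le1$, then $\min_{k<K}G^k\le2R/K^{1/3}$, and the factor $2$ can be dropped for $K\ge4$.
\end{theorem}

Theorem 3 of \citet{qian} has $24+2\sqrt{2e^3}\ln K$ in place of our $2+2\ln K$. Its second case takes $t_i=1/L_i^1$, so that $C_1=1$. The factor $2$ arises in their proof too, although their statement omits it.

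\section{MUON-MVR IN THE STAR-CONVEX CASE}

Muon-MVR is Algorithm \ref{alg} with $p=t_1=\alpha=1$, so that $M^k=g^k$, and with the last line changed to $X^{k+1}=(1-w)(X^k+d^k)$ for a weight decay $w\in(0,1)$. We omit the layer index. We call $f$ star-convex about a minimizer $X^*$ if $f(\theta X^*+(1-\theta)X)\le\theta f(X^*)+(1-\theta)f(X)$ for all $X$ and all $\theta\in[0,1]$.

\begin{theorem}\label{th:star}
Suppose that $f$ is star-convex about $X^*$ and that Assumptions \ref{as:smooth}--\ref{as:hv} hold with $L^0=L$ and $L^1=0$. If $w\le q$ and $\eta\ge w\max\{\|X^0\|,\|X^*\|\}$, then Muon-MVR satisfies
\[
\E f(X^K)-f(X^*)\le(1-w)^K\Delta^0+\frac{4L\eta^2}{w}+\frac{2\sqrt q\,\eta\rho\sigma}{w}+\frac{4\rho\delta\eta^2}{\sqrt q\,w}+2K(1-w)^{K-1}\eta\rho\sigma .
\]
\end{theorem}

The hypotheses of Theorem 1 of \citet{qian} imply ours with $\delta=L$, and their $(\alpha,\beta)$ is our $(q,w)$. We thus recover that theorem with its third and fourth terms halved.

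\clearpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{PROOFS FOR GLUON-MVR-1, 2 AND 3}

The steps have bounded length, so $X^0,\dots,X^K$ lie in a fixed bounded set. Together with Assumption \ref{as:var}, this makes all expectations below finite.

\subsection{Two Lemmas}\label{app:lemmas}

Fix a layer $i$. For a sequence $u=(u^0,\dots,u^{K-1})$ of integrable random vectors in $\cS_i$, define the norm
\[
[u]:=\frac1K\sum_{k=0}^{K-1}\E\dn{u^k}.
\]
The \emph{moving average} of $u$ with deterministic weights $a_k\in(0,1]$ is the sequence
\begin{equation}\label{eq:ema}
y^k=(1-a_k)y^{k-1}+a_ku^k,\qquad y^{-1}=0.
\end{equation}
When $a_k\equiv a$ we write $y=A_au$; the map $A_a$ is linear. We call $u$ a \emph{noise of size $b$} if each $u^k$ is determined by $\xi^0,\dots,\xi^k$, has mean zero given $\xi^0,\dots,\xi^{k-1}$, and satisfies $\E\|u^k\|_2^2\le b^2$. By Minkowski's inequality, a sum of noises of sizes $b$ and $b'$ is a noise of size $b+b'$.

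\begin{lemma}\label{lm:ema}
Under Assumption \ref{as:rho}, moving averages have the following properties.
\begin{itemize}
\item[(a)] $[A_au]\le[u]$.
\item[(b)] $A_aA_{a'}=A_{a'}A_a$.
\item[(c)] If $u$ is a noise of size $b$ and $(1-a_k)a_{k-1}\le a_k$ for $k\ge1$, then $\E\dn{y^k}\le\rho b\sqrt{a_k}$. In particular, $[A_au]\le\rho b\sqrt a$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The triangle inequality in \eqref{eq:ema} gives $[y]\le(1-a)[y]+a[u]$.

(b) Both maps are convolutions, since $(A_au)^k=\sum_{j=0}^ka(1-a)^ju^{k-j}$, and convolutions commute.

(c) By Assumption \ref{as:rho} and Jensen's inequality, it suffices to show $\E\|y^k\|_2^2\le a_kb^2$. This holds for $y^0=a_0u^0$. For $k\ge1$ we have $\E\langle y^{k-1},u^k\rangle=0$, so by induction
\[
\E\|y^k\|_2^2\le\left((1-a_k)^2a_{k-1}+a_k^2\right)b^2\le\left((1-a_k)a_k+a_k^2\right)b^2=a_kb^2.\qedhere
\]
\end{proof}

The second lemma is the standard descent inequality for LMO steps \citep{cm,kovalev,riabinin}.

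\begin{lemma}\label{lm:descent}
Under Assumption \ref{as:smooth}, let iteration $k$ use the deterministic step size $\eta_k$, and put $\mu_i^k:=M_i^k-\nabla_if(X^k)$. Then
\[
\sum_{k=0}^{K-1}\eta_k\Big(1-\frac{C_1\eta_k}2\Big)G^k\le\Delta^0+\sum_{k=0}^{K-1}\Big(2\eta_k\sum_{i}t_i\E\dn{\mu_i^k}+\frac{C_0\eta_k^2}2\Big).
\]
\end{lemma}

\begin{proof}
Let $r_i=t_i\eta_k$. Integrating $\nabla f$ from $X^k$ to $X^{k+1}$ and using Assumption \ref{as:smooth}, we get
\[
f(X^{k+1})-f(X^k)\le\sum_i\Big(\langle\nabla_if(X^k),d_i^k\rangle+\frac{r_i^2}2\big(L_i^0+L_i^1\dn{\nabla_if(X^k)}\big)\Big).
\]
By the choice of $d_i^k$,
\[
\langle\nabla_if(X^k),d_i^k\rangle=-r_i\dn{M_i^k}-\langle\mu_i^k,d_i^k\rangle\le-r_i\dn{\nabla_if(X^k)}+2r_i\dn{\mu_i^k}.
\]
Take expectations, sum over $k$, and use $L_i^1t_i\le C_1$ and $f(X^K)\ge\inf f$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

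Fix a layer $i$ and put $r=t_i\eta$. The errors of the two buffers are $e^k:=g_i^k-\nabla_if(X^k)$ and $\mu^k:=\mu_i^k$. They are driven by the sequences
\begin{align*}
n^k&:=\nabla_if_{\xi^k}(X^k)-\nabla_if(X^k),& s^k&:=\nabla_if(X^{k-1})-\nabla_if(X^k),\\
z^k&:=\nabla_if_{\xi^k}(X^k)-\nabla_if_{\xi^k}(X^{k-1})+s^k,& h&:=(n^0,0,\dots,0),
\end{align*}
where $s^0=z^0=0$. The points $X^{k-1}$ and $X^k$ are determined before $\xi^k$ is drawn, and $\|X_i^k-X_i^{k-1}\|_{(i)}\le r$. By Assumptions \ref{as:var} and \ref{as:hv}, therefore, $n$ is a noise of size $\sigma$ and $z$ is a noise of size $\delta_ir$. Assumptions \ref{as:smooth}--\ref{as:rho} also give
\[
[h]\le\rho\sigma/K,\qquad [s]\le r\left(L_i^0+L_i^1[\nabla_if]\right),
\]
where $\nabla_if$ stands for the sequence $(\nabla_if(X^k))_k$.

Subtracting $\nabla_if(X^k)$ from the two updates in Algorithm \ref{alg} yields
\begin{align}
e^k&=(1-q)e^{k-1}+qn^k+(1-q)(z^k+h^k),\label{eq:e}\\
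\mu^k&=\beta\mu^{k-1}+\alpha e^k+\beta\left(cz^k+(1-c)s^k+h^k\right).\label{eq:mu}
\end{align}
With $e^{-1}=\mu^{-1}=0$ these hold for $k=0$ as well, where they read $e^0=\mu^0=n^0$. They say that
\[
e=A_q(n+\tau_qz+\tau_qh),\qquad \mu=A_\alpha e+\tau_\alpha A_\alpha\left(cz+(1-c)s+h\right).
\]
Substituting the first identity into the second, we obtain
\[
\mu=A_\alpha A_q(n+\tau_qz)+(\tau_qA_\alpha A_q+\tau_\alpha A_\alpha)h+c\,\tau_\alpha A_\alpha z+(1-c)\tau_\alpha A_\alpha s .
\]
By Lemma \ref{lm:ema}(b), we may apply the average with the smaller weight first. Parts (a) and (c) then give
\[
[A_\alpha A_q(n+\tau_qz)]=[A_{\max\{\alpha,q\}}A_m(n+\tau_qz)]\le[A_m(n+\tau_qz)]\le\rho\sqrt m\,(\sigma+\tau_q\delta_ir).
\]
Using (a) for the terms in $h$ and $s$, and (c) for $A_\alpha z$, we conclude that
\[
[\mu]\le\rho\sqrt m\,(\sigma+\tau_q\delta_ir)+\frac{(\tau_q+\tau_\alpha)\rho\sigma}K+c\,\tau_\alpha\sqrt\alpha\,\rho\delta_ir+(1-c)\tau_\alpha r\left(L_i^0+L_i^1[\nabla_if]\right).
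\]
Multiply by $t_i$ and sum over the layers. Since $\sum_it_i[\nabla_if]=\bar G$,
\[
\sum_it_i[\mu_i]\le C_\sigma\Big(\frac{\tau_\alpha+\tau_q}K+\sqrt m\Big)+C_\delta\eta\left(\tau_q\sqrt m+c\,\tau_\alpha\sqrt\alpha\right)+(1-c)\tau_\alpha\eta\,(C_0+C_1\bar G).
\]
Lemma \ref{lm:descent}, divided by $\eta K$, reads
\[
\Big(1-\frac{C_1\eta}2\Big)\bar G\le\frac{\Delta^0}{\eta K}+\frac{C_0\eta}2+2\sum_it_i[\mu_i].
\]
The last two inequalities together are \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{co:source}}

We first show that the right-hand side of \eqref{eq:main} is at most $B_j$. Note that $\tau_\alpha\le1/\alpha$ and $\tau_\alpha\sqrt\alpha\le1/\sqrt\alpha$. For $j=1$ this suffices, because $\tau_q=0$ and $m=\alpha$. For $j=2,3$ it remains to check that $\sqrt m\le2\kappa$ and $2(\tau_\alpha+\tau_q)\le\Gamma$. The first follows from
\[
(2-\alpha)(\alpha+\beta q)\le4\max\{\alpha,q\}=4q\alpha/m.
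\]
The second follows from $2(\tau_\alpha+\tau_q)\le2/\alpha+2/q\le\Gamma$.

In part 1 we have $1-\lambda C_1\eta=1$. In part 2 we have $1-\lambda C_1\eta\ge\frac12$, because $\lambda=\frac12$ for $j=1,3$ and $\lambda\le2/\alpha$ for $j=2$. \qed

\medskip
The comments on $\Gamma$ after the corollary follow from
\[
\beta(v+\alpha-1)=1-q-\beta^2\le\alpha(1+\beta).
\]
For $\beta\ge1/7$ this gives $v+\alpha-1\le8\alpha$, so the second entry of the maximum is at least $2$. For every $\beta$ it shows that $4\sqrt{2\alpha}/\sqrt{\beta(v+\alpha-1)}$ is at least $4$, so this quantity exceeds both entries.

\subsection{Proof of Corollary \ref{co:rate}}

We have $\lambda=\frac12$ if $c=1$, and $\lambda\le2/\alpha\le2K^{1/3}$ if $c=0$. Both $\tau_\alpha$ and $\tau_q$ are at most $1/m=K^{2/3}$, and both $\tau_q\sqrt m$ and $\tau_\alpha\sqrt\alpha$ are at most $1/\sqrt m=K^{1/3}$. The choice of $\eta$ gives $\eta\le K^{-2/3}$, $1/\eta\le K^{2/3}+2\lambda C_1$ and $1-\lambda C_1\eta\ge\frac12$. Insert these estimates into \eqref{eq:main}. \qed

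\subsection{Why $\Gamma$ Needs a Correction}\label{app:example}

Take $\cS=\mathbb R$ with the absolute value, $t_1=1$, $X^0=1$, and $f_\xi(X)=X^2/2+\xi X$ with $\xi$ uniform on $\{-1,1\}$. The assumptions hold with $\rho=\sigma=L^0=1$ and $L^1=\delta=0$, and $\Delta^0=\frac12$. Let $K=10^4$, $\eta=10^{-2}$, $q=10^{-5}$ and $0<\beta\le\frac12$, with either value of $c$.

Consider the event $\xi^0=-1$, which has probability $\frac12$. For $k\ge1$ we have $e^k=(1-q)e^{k-1}+q\xi^k$, so $-1\le e^k\le-1+2qk\le-0.8$ for all $k<K$. By \eqref{eq:mu}, $\mu^k\le\beta(\mu^{k-1}+\eta)-0.8\alpha$ for $k\ge1$. As $\mu^0=-1$, induction gives $\mu^k\le-\frac12$. Hence $M^k=X^k+\mu^k$ is negative whenever $X^k<\frac12$, and the next step then goes to the right. It follows that $X^k\ge0.49$ for all $k<K$ on this event, so $\min_{k<K}G^k\ge0.245$.

Now let $\beta\to0$, so that $v\to\infty$ and $\kappa\to\sqrt q$. Without the entry $2$ in the maximum, $B_2$ and $B_3$ would have limits of at most
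\[
\frac1{2\eta K}+\frac2K+4\sqrt q+\frac{5\eta}2<0.05 .
\]
Both bounds would therefore fail for all sufficiently small $\beta>0$.

\section{PROOFS FOR GLUON-MVR-1 WITH DECREASING STEP SIZE}

\subsection{Proof of Theorem \ref{th:ds}}

Let $a_k=(k+1)^{-2/3}$. For $k\ge1$, the inequality $(k+1)^{2/3}\le k^{2/3}+1$ says that $\tau_{a_k}a_{k-1}\le1$, which is the condition of Lemma \ref{lm:ema}(c). Such bounds on the increments of $1/a_k$ are customary in analyses of MVR; see, for example, \citet[Lemma 10]{jiang}.

Since $q=1$ we have $e=n$. Since also $c=1$ and $a_0=1$, equation \eqref{eq:mu} becomes
\[
\mu^k=(1-a_k)\mu^{k-1}+a_k(n^k+\tau_{a_k}z^k).
\]
Here $z^0=0$ and $\E\|z^k\|_2^2\le(\delta_it_ia_{k-1})^2$, so the input is a noise of size $\sigma+\delta_it_i$. Lemma \ref{lm:ema}(c) gives $\sum_it_i\E\dn{\mu_i^k}\le(C_\sigma+C_\delta)\sqrt{a_k}$. We have $\sum_{k<K}a_k^{3/2}\le1+\ln K$ and $\sum_ka_k^2\le4$, so Lemma \ref{lm:descent} yields
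\[
\sum_{k=0}^{K-1}a_k\Big(1-\frac{C_1a_k}2\Big)G^k\le R .
\]
Each coefficient on the left is at least $K^{-2/3}$ if $C_1=0$, and at least $K^{-2/3}/2$ if $C_1\le1$. This proves both bounds.

To drop the factor $2$, we show that $W_K:=\sum_{k<K}a_k(1-a_k/2)\ge K^{1/3}$ for $K\ge4$. Indeed, $W_4>1.6>4^{1/3}$, and for $K\ge4$,
\[
W_{K+1}-W_K\ge\tfrac12(K+1)^{-2/3}\ge\tfrac13K^{-2/3}\ge(K+1)^{1/3}-K^{1/3}.
\]
The claim follows by induction. \qed

\section{PROOFS FOR MUON-MVR}

\subsection{Proof of Theorem \ref{th:star}}

We compare $d^k$ with the feasible step $wX^*$, as in \citet{kovalev}. By induction $\|X^k\|\le\eta/w$. Hence
\[
\|X^{k+1}-X^k\|\le2\eta,\qquad\|\nabla f(X^k)\|_\star\le L\|X^k-X^*\|\le2L\eta/w.
\]
Write
\[
X^{k+1}-X^k=(d^k-wX^*)+w(X^*-X^k)-wd^k,
\]
and take the inner product of each term with $\nabla f(X^k)=g^k-e^k$. The first is at most $2\eta\|e^k\|_\star$, since $\|wX^*\|\le\eta$ implies $\langle g^k,d^k-wX^*\rangle\le0$. The second is at most $-w(f(X^k)-f(X^*))$, by differentiating the star-convexity inequality at $\theta=0$. The third is at most $2L\eta^2$. Smoothness adds a remainder of at most $\frac L2(2\eta)^2$, and therefore
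\begin{equation}\label{eq:star}
f(X^{k+1})-f(X^*)\le(1-w)\left(f(X^k)-f(X^*)\right)+4L\eta^2+2\eta\|e^k\|_\star .
\end{equation}
Identity \eqref{eq:e} does not depend on how the iterates move, so $e^k=(A_q(n+\tau_qz))^k+(1-q)^{k+1}n^0$, where $z$ is now a noise of size $2\delta\eta$. Lemma \ref{lm:ema}(c) and $w\le q$ give
\[
\E\|e^k\|_\star\le\rho\sigma\sqrt q+\frac{2\rho\delta\eta}{\sqrt q}+(1-w)^k\rho\sigma .
\]
Take expectations in \eqref{eq:star}, multiply by $(1-w)^{K-1-k}$, and sum over $k<K$. These multipliers add up to at most $1/w$, which gives the stated bound. \qed

\end{document}
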